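\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{Sparse Delaunay Graphs Yield Exact and High-Accuracy Algorithms\\
for Masked Low-Rank Approximation at Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In masked low-rank approximation, a rank-$k$ matrix must be fitted to the entries of $A\in\R^{n\times n}$ selected by a binary mask $W$. Musco, Musco and Woodruff gave bicriteria algorithms whose rank depends on the communication complexity of $W$. Their error is additive, and their rank grows polynomially with the inverse error. They asked for relative error, and for a measure of $W$ that determines what is achievable.

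We give algorithms governed by the \emph{Delaunay density} $g$ of the mask. If $A$ has a rank-$k$ completion, we find an exact completion of rank $(O(g\log^2 n))^k$ in randomized polynomial time. For arbitrary $A$ and fixed $k$, we find in polynomial time a matrix of rank $\poly(g,\log n,\log(1/\delta),1/\epsilon)$ whose largest observed error is within a factor $1+\epsilon$ of that of any rank-$k$ matrix $L$, down to a floor of $\delta\max_{i,j}|L_{i,j}|$. Neither result assumes incoherence or random entries.

The density is small for every mask family treated by Musco et al. It is also constant for masks of bounded twin-width, and it is at most $4$ when $W$ hides the Euclidean near field of arbitrary points in $\R^3$, although such masks can have communication complexity $\Omega(\log n)$.

The exact algorithm only needs every $k+1$ columns to have a rank-$k$ completion. We show that the exponent in this local-to-global principle is optimal up to a constant factor. We also prove a dichotomy: for any family of masks, either the masks defined from it by walks of any fixed length have density $n^{o(1)}$, or for some length they include all masks.
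\end{abstract}

\section{Introduction}

A rank-$k$ matrix can be stored and applied to a vector at cost $O(nk)$. Often a matrix is close to low-rank only on part of its entries. The others may be missing or corrupted, or they may describe short-range interactions that are stored separately. A mask $W\in\{0,1\}^{n\times n}$ records which entries matter. We call $(i,j)$ \emph{observed} if $W_{i,j}=1$ and \emph{hidden} otherwise. A \emph{completion} of $A$ is a matrix that equals $A$ on the observed entries.

\begin{problem}[Masked Low-Rank Approximation]\label{prob}
Given $A$, $W$ and $k$, find a rank-$k$ matrix $L$ for which $W\circ(A-L)$ is as small as possible, where $\circ$ is the entrywise product.
\end{problem}

Write $\norm{M}_\infty=\max_{i,j}|M_{i,j}|$. We study the exact case of Problem~\ref{prob}, which is the same in every norm, and the general case under the entrywise error
\[
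\err(L)=\norm{W\circ(A-L)}_\infty .
\]
The exact case is NP-hard already for $k=3$ \cite{Pee96}. We therefore consider \emph{bicriteria} algorithms, which compete with rank $k$ but may output a larger rank.

\subsection{Existing Work}

Musco, Musco and Woodruff \cite{MMW21} analyze the truncated SVD of $A\circ W$. If $W$ has a randomized protocol of cost $R_\epsilon$ and error $\epsilon$, then rank $k2^{R_\epsilon}$ suffices for additive error $O(\epsilon)(\norm{A}_F^2+\norm{L_{opt}}_F^2)$ in the squared Frobenius norm. The second term disappears for one-sided protocols. For diagonal, block, banded and monotone masks the rank is $k\cdot\poly(\log n/\epsilon)$. They pose relative error as an open problem and identify the obstacle: it requires zero error whenever a rank-$k$ completion exists.

Additive guarantees are also known for arbitrary masks. A greedy method gives one in the Frobenius norm \cite{BRW21}. Semidefinite programming followed by a random projection gives error $\err(L)+\delta\norm{L}_\infty$ with rank $O(k\log n/\delta^2)$ \cite{LMSS07,LS09}. All of these bounds are polynomial in the inverse error, so they become vacuous at error $1/\poly(n)$. Hardness results for bounded completions on general masks appear in \cite{HMRW14,CH25}.

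Exact or relative-error guarantees are known in special cases. Triangular patterns are classical \cite{CJRW89}. Razenshteyn, Song and Woodruff \cite{RSW16} handle masks of rank $r$ in time $n^{\poly(rk/\epsilon)}$, and exact instances with $t$ hidden entries per column in time $n^{O(tk^2)}$. A hidden diagonal takes time $n^{O(k/\epsilon^2)}$ \cite{MMW21}. Woodruff and Yasuda \cite{WY24} obtain relative error for low-rank weights, with an output that need not be low-rank.

\subsection{Our Contributions}

We address the following question.
\begin{center}
\emph{For which masks can an efficient algorithm reach zero error, or polynomially small error,\\ with only polylogarithmic rank?}
\end{center}
Our answer uses a notion from computational geometry.

\begin{definition}[Delaunay Density]\label{def:g}
For a set $J$ of columns, the \emph{Delaunay graph} $D(J)$ has vertex set $J$. Two columns $j,l$ are adjacent if some row observes $j$, $l$ and no other column of $J$. Such a row is a \emph{witness} for the edge. The \emph{Delaunay density} $g(W)$ is the least $g\ge1$ such that every $D(J)$ has at most $g|J|$ edges.
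\end{definition}

If the columns are generic points in the plane and the rows are all discs, then $D(J)$ is the usual Delaunay triangulation. The abstract version is used in conflict-free coloring \cite{ELRS03} and is closely related to shallow-cell complexity \cite{CGKS12}. Throughout, $k\ge 1$ and
\[
g=g(W),\qquad \Gamma=12\,g\log^2(2n).
\]

\paragraph{Main Results:}
Say that $(A,W)$ is \emph{locally rank $k$} if every submatrix formed by $k+1$ columns has a completion of rank at most $k$. This holds whenever $A$ has a rank-$k$ completion.

\begin{theorem}[Exact Completion]\label{thm:exact}
There is a randomized algorithm that, given $A$, $W$ and $k$, uses $\poly(n)$ arithmetic operations and with high probability outputs either
\begin{enumerate}
\item a completion of $A$ of rank at most $2k\,\Gamma^k$, or
\item $k+1$ columns that have no completion of rank at most $k$.
\end{enumerate}
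In particular, every locally rank-$k$ instance has a completion of rank at most $2k\,\Gamma^k$.
\end{theorem}

\begin{theorem}[High-Accuracy Approximation]\label{thm:approx}
Let $\epsilon,\delta\in(0,1)$ and $T=k+\lceil\log(1/\delta)\rceil$. There is a randomized algorithm that, given rational $A$ and any $W$, with high probability outputs $\hat L$ of rank $O\big((9T\Gamma)^k\log(2n)/\epsilon^2\big)$ such that, for every $L$ of rank at most $k$,
\[
\err(\hat L)\le(1+\epsilon)\cdot\max\{\err(L),\ \delta\norm{L}_\infty\}.
\]
The running time is $(nT)^{O(k)}$ times a polynomial in $1/\epsilon$ and the input length.
\end{theorem}

For fixed $k$ and $\epsilon$ and polylogarithmic $g$, this is a $(1+\epsilon)$ relative error guarantee with polylogarithmic rank, against every $L$ whose entries are at most $2^{\poly(\log n)}$ times its error. The dependence of the rank on $1/\delta$ falls from polynomial to polylogarithmic. Neither algorithm needs to know $g$ or any geometric description of $W$. By transposing, $g(W)$ may be replaced by $g(W^T)$.

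The results have two limitations. First, the rank is exponential in $k$, whereas the additive bounds of \cite{MMW21} are linear in $k$. Second, Theorem~\ref{thm:approx} concerns the entrywise error. In the Frobenius norm we obtain only the exact case and what follows from $\norm{W\circ(A-\hat L)}_F^2\le\nnz(W)\err(\hat L)^2$.

\subsubsection{Applications}

Table~\ref{tab} lists masks of small density. We highlight three groups.
\begin{enumerate}
\item \emph{The masks of \cite{MMW21}.} Every family treated there has density $O(1)$, or $O(t)$ if it has sparsity parameter $t$. In general, $\log g$ is at most the one-sided communication complexity used there, and at most the nondeterministic communication complexity.
\item \emph{Euclidean near fields.} Fast multipole methods treat nearby pairs of points directly and compress the remaining interactions. This motivates the banded masks of \cite{MMW21}. When the hidden pairs are those within a fixed Euclidean distance in $\R^3$, we prove $g\le4$ for arbitrary point sets. Here the communication bound can be polynomial in $n$: discs of a large common radius realize every point--halfplane pattern, and some such patterns need $\Omega(\log n)$ bits \cite{HHL20}.
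\item \emph{Structured graphs.} The density is bounded for masks of bounded twin-width and for systems of balls in minor-free graphs.
\end{enumerate}
To our knowledge, no polynomial time algorithm was known to find exact completions of rank $n^{o(1)}$ for the last two groups, even when $k=3$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline\hline
Mask Pattern & Bound on $g$ & Ref.\\
\hline
Hidden diagonal, diagonal blocks or band; monotone & $1$ & Cor.~\ref{cor:comm}\\
At most $t$ hidden entries or blocks per row & $t$ & Cor.~\ref{cor:comm}\\
One-sided or nondeterministic protocol of cost $R$ & $2^R$ & Cor.~\ref{cor:comm}\\
Hidden near field, polytope with $F$ facets, any dimension & $F$ & Cor.~\ref{cor:comm}\\
Hidden near field, Euclidean ball in $\R^3$ & $4$ & Lem.~\ref{lem:ball}\\
Each column observed on at most $t$ intervals & $3t$ & Lem.~\ref{lem:graph}\\
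Twin-width $d$ & $2^{O(d)}$ & Lem.~\ref{lem:graph}\\
Rows observe balls in a $K_h$-minor-free graph & $O(h\sqrt{\log h})$ & Lem.~\ref{lem:graph}\\
\hline
\end{tabular}
\caption{Masks to which Theorems~\ref{thm:exact} and~\ref{thm:approx} apply with small $g$.}\label{tab}
\end{table}

\subsubsection{Relation to Matrix Completion}

Our goal is to compress the observed entries. We make no attempt to recover the hidden ones, which need not be determined by the data. The matrices we output can be very large on hidden entries.

\subsubsection{Lower Bounds and a Dichotomy}

A fully observed matrix has rank at most $k$ as soon as every $k+1$ of its columns do. Theorem~\ref{thm:exact} extends this fact to partial matrices, and its exponent has the right order.

\begin{theorem}[Local-to-Global Lower Bound]\label{thm:lower}
For every fixed $k\ge3$ and all large $n$, there is a locally rank-$k$ instance with $g=O(n^{2/k}\log n)$ all of whose completions have rank $\Omega(n^{1-2/k}/\log n)$.
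\end{theorem}

So the exponent of $g$ in Theorem~\ref{thm:exact} cannot be lowered below $k/2-1$, even at the price of more logarithmic factors.

A single mask can have large density and still be easy. Density becomes the exact criterion for the local-to-global principle once we also admit masks defined by short walks. View $W$ as a bipartite graph and choose vertex sets $S_0,\dots,S_t$. The resulting \emph{$t$-step mask} has rows $S_0$ and columns $S_t$. It observes $(a,b)$ if there is a walk $a=z_0,z_1,\dots,z_t=b$ with $z_i\in S_i$ for all $i$. For a family $\C$ of masks, let $\C^t$ be the set of all $t$-step masks of its members.

\begin{theorem}[Dichotomy]\label{thm:dich}
For any family $\C$ of masks, the following are equivalent.
\begin{enumerate}
\item[(a)] There is no $t$ for which $\C^t$ contains every binary matrix.
\item[(b)] For every fixed $t$, the masks of size $n$ in $\C^t$ have density $n^{o(1)}$.
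\item[(c)] For all fixed $t$ and $k$, the locally rank-$k$ instances of size $n$ with mask in $\C^t$ have completions of rank $n^{o(1)}$.
\end{enumerate}
\end{theorem}

Thus, for fixed $k$ and $\epsilon$ and for $\delta=1/\poly(n)$, either our algorithms achieve rank $n^{o(1)}$ on every $\C^t$, or the problem on some $\C^t$ is the unrestricted problem. Theorems~\ref{thm:lower} and~\ref{thm:dich} are unconditional. They do not assert computational hardness.

\subsection{Our Techniques}

\paragraph{Pivoting.}
On the rows that observe column $j$, that column is known completely, so one dimension of the problem can be eliminated. The same step underlies Wigderson's coloring algorithm \cite{Wig83} and its analogue for minrank \cite{CH14}. We can therefore partition the rows, give each part a pivot column, and recurse with rank $k-1$.

\paragraph{Gluing.}
There may be $\Omega(n)$ parts, so we cannot afford to add their ranks. However, if each column meets at most $s$ parts, polynomial interpolation glues the solutions at a cost of a factor $s$. This device is familiar from local colorings in index coding \cite{SDL13}. We assign each row to its first observed column in a random order. The backwards analysis of randomized incremental constructions \cite{CS89,Sei93} then gives $s=O(g\log n)$ for half of the columns.

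\paragraph{Noise.}
With noise, a pivot is useful only if its column of $L$ is nearly the largest one. The data does not reveal this, since the large entries may be hidden. We therefore try every pivot, and finish all columns whose recursive calls succeed. These include the nearly largest columns, so each round halves the largest remaining entry of $L$. The noise amplified by elimination has small factorization norm. A convex program at the leaves fits it, which keeps the approximation factor at $1+\epsilon$.

\subsection{Road Map}
\begin{description}
\item[Section \ref{sec:pre}] fixes notation and gives the base case of the approximate algorithm.
\item[Section \ref{sec:main}] proves Theorems~\ref{thm:exact} and~\ref{thm:approx} and the bounds of Table~\ref{tab}.
\item[Section \ref{sec:lower}] proves Theorems~\ref{thm:lower} and~\ref{thm:dich}.
\end{description}

\section{Preliminaries}\label{sec:pre}

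\subsection{Notation and Conventions}

Logarithms are base $2$. Masks may be rectangular, and the size $n$ is the larger dimension. We write $\Omega_j$ for the set of rows that observe column $j$. Column $j$ \emph{meets} a row set $R$ if $R\cap\Omega_j\ne\emptyset$. The submatrix of $M$ on rows $P$ and columns $Q$ is $M_{P,Q}$, and $M_j$ is column $j$ of $M$. Passing to a submatrix of $W$ does not increase $g$. Each randomized step below can be repeated so that, with high probability, all steps of a run succeed.

\subsection{The Factorization Norm}

Let $\gamma_2(N)$ be the minimum of $\max_{i,j}\norm{a_i}_2\norm{b_j}_2$ over all factorizations $N_{i,j}=\langle a_i,b_j\rangle$. We use the following standard facts \cite{LMSS07}. The function $\gamma_2$ is a norm, it does not increase on submatrices, and
\begin{equation}\label{eq:gamma}
\norm{N}_\infty\le\gamma_2(N)\le\sqrt{\rank(N)}\,\norm{N}_\infty .
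\end{equation}
The next lemma is the rounding argument of \cite{LS09}, with a known subspace added.

\begin{lemma}[Base Solver]\label{lem:base}
Let $P\times B$ be fully observed, and let $\eta>0$ and $K\ge1$. There is a randomized procedure $\textsc{Base}(P,Q,B)$, running in time polynomial in $K/\epsilon$ and the input length, that either fails or returns a matrix on $P\times Q$ with rank at most $|B|+O(K^2\log(2n)/\epsilon^2)$ and observed error at most $(1+\epsilon)\eta$. It succeeds with high probability if there are $X$ and $N$ such that $\gamma_2(N)\le K\eta$ and $A_{P,B}X+N$ has observed error at most $\eta$ on $P\times Q$.
\end{lemma}
\begin{proof}
The matrices with $\gamma_2(N)\le K\eta$ are the off-diagonal blocks of positive semidefinite matrices whose diagonal entries are at most $K\eta$. The least observed error of $A_{P,B}X+N$ over $X$ is a convex, $1$-Lipschitz function of $N$, and is computable by linear programming. Minimize it to within $\epsilon\eta/2$ by the ellipsoid method. This gives $X$ and $N_{i,j}=\langle a_i,b_j\rangle$, where all vectors have squared length at most $K\eta$. By the Johnson--Lindenstrauss lemma, a random projection to $O(K^2\log(2n)/\epsilon^2)$ dimensions changes every inner product by at most $\epsilon\eta/2$. Check the error of the resulting matrix, and fail if it exceeds $(1+\epsilon)\eta$.
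\end{proof}

\section{Bicriteria Approximation from Delaunay Density}\label{sec:main}

\subsection{Partitioning and Gluing}

\begin{lemma}[Delaunay Density $\rightarrow$ Sparse Partitions]\label{lem:part}
Given rows $P$ and columns $J$, in randomized polynomial time we can split $J$ into at most $\log(2n)$ \emph{batches}, and construct for each batch disjoint \emph{parts} $R(j)\subseteq P\cap\Omega_j$, $j\in J$, such that:
\begin{enumerate}
\item every row of $P$ that observes a column of the batch lies in one of its parts;
\item with high probability, every column of the batch meets at most $12g\log(2n)$ of its parts.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=|J|$, and let $j_1,\dots,j_m$ be a uniformly random ordering of $J$. Put a row of $P$ in $R(j_t)$ if $j_t$ is the first column that it observes. Column $j_u$ does not meet $R(j_t)$ for $t>u$.

Now fix $t<u$ and let $S=\{j_1,\dots,j_t,j_u\}$. If $j_u$ meets $R(j_t)$, then some row observes $j_t$ and $j_u$ but none of $j_1,\dots,j_{t-1}$. So $\{j_t,j_u\}$ is an edge of $D(S)$. Conditioned on the set $S$, this pair is uniform among the pairs in $S$. The probability of the event is therefore at most
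\[
\frac{g(t+1)}{\binom{t+1}{2}}=\frac{2g}{t}.
\]
Hence $j_u$ meets at most $1+2g\sum_{t\le m}1/t\le3g\log(2n)$ parts in expectation.

Draw several orderings and keep the one with the fewest meetings in total. By Markov's inequality, each draw has at most $6gm\log(2n)$ meetings with probability at least $1/2$. In that case the $\lceil m/2\rceil$ columns with the fewest meetings have at most $12g\log(2n)$ each. They form the first batch. Repeat on the remaining $\lfloor m/2\rfloor$ columns.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Take batches and parts satisfying both conclusions of Lemma~\ref{lem:part}. Suppose that for each batch $J'$ and each of its nonempty parts $R$ we are given a matrix on $R\times J'$ of rank at most $r$. Then in polynomial time we can build a matrix on $P\times J$ of rank at most $\Gamma r$ that agrees with the given matrices on all observed entries.
\end{lemma}
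\begin{proof}
Fix a batch with nonempty parts $R_1,\dots,R_p$, and let $s$ be the largest number of parts met by one of its columns. Write the entries of the matrix given on $R_a$ as $\langle u_i,v_{a,l}\rangle$, with $u_i,v_{a,l}\in\R^r$. For each column $l$ of the batch, interpolate a polynomial $f_l:\R\to\R^r$ of degree less than $s$ such that $f_l(a)=v_{a,l}$ whenever $l$ meets $R_a$. Set
\[
X_{i,l}=\langle u_i,f_l(a)\rangle\qquad\text{for } i\in R_a,
\]
and set the rows outside all parts to zero. Then $X$ has the required value on every observed entry. If $f_l(z)=\sum_{e<s}c_{l,e}z^e$, then $X_{i,l}=\sum_{e<s}\langle a^eu_i,c_{l,e}\rangle$. Since $a$ is determined by $i$, we get $\rank(X)\le sr$. Placing the batches side by side gives rank at most $\log(2n)\cdot12g\log(2n)\cdot r=\Gamma r$.
\end{proof}

\subsection{Exact Completion}

The recursion keeps a list $B$ of pivot columns such that $P\times B$ is fully observed. Column $l$ is \emph{explained} if $A_{P,B}\,x$ agrees with $A_l$ on $P\cap\Omega_l$ for some vector $x$. When $B$ is empty, $A_{P,B}\,x$ is the zero vector.

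\medskip
\noindent$\textsc{Complete}(P,Q,B)$:
\begin{enumerate}
\item Fill each explained column of $Q$ with its vector $A_{P,B}\,x$. Let $J$ be the set of remaining columns.
\item If $|B|=k$ and $J\neq\emptyset$, halt the whole algorithm and output $B$ together with any $j\in J$.
\item Apply Lemma~\ref{lem:part} to $(P,J)$. For each batch $J'$ and each of its nonempty parts $R(j)$, call $\textsc{Complete}(R(j),J',(B,j))$. Fill the columns $J$ by Lemma~\ref{lem:glue}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\log^k(2n)>n$, output $A\circ W$, whose rank is at most $n\le2k\Gamma^k$. Otherwise run \textsc{Complete} on all rows and columns with $B$ empty. A row belongs to at most $\log^t(2n)$ calls at depth $t$. So there are at most $(k+1)n^2$ calls, and each takes polynomially many operations.

Suppose that the algorithm halts in step 2 with columns $j_1,\dots,j_{k+1}$. Each $j_t$ was unexplained when it was chosen. So there is a set of rows on which $j_1,\dots,j_t$ are all observed, and on which $j_t$ lies outside the span of $j_1,\dots,j_{t-1}$. These $k+1$ columns are therefore linearly independent in every completion.

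Otherwise the output is a completion, by induction and Lemma~\ref{lem:glue}. Let $r_b$ be the largest rank returned by a call with $|B|=b$. The explained columns have rank at most $k$. Hence $r_k\le k$ and $r_b\le k+\Gamma r_{b+1}$, which gives $r_0\le k(1+\Gamma+\dots+\Gamma^k)\le2k\Gamma^k$.
\end{proof}

\subsection{Approximation with Noise}

Fix a target error $\eta>0$, and use Lemma~\ref{lem:base} with $K=2\cdot3^k$. The list $B$ may now contain repetitions. A call with no rows or no columns succeeds trivially.

\medskip
\noindent$\textsc{Approx}(P,Q,B)$:
\begin{enumerate}
\item Set $J=Q$. If $|B|<k$, repeat the following round $T$ times.
\begin{enumerate}
\item For every $j\in J$, call $\textsc{Approx}(P\cap\Omega_j,J,(B,j))$. Let $G$ be the set of $j$ for which the call succeeds, and let $Y^j$ be the matrix it returns.
\item Apply Lemma~\ref{lem:part} to $(P,G)$. Fill the columns $G$ by Lemma~\ref{lem:glue}, using on each part $R(j)$ the corresponding submatrix of $Y^j$.
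\item Replace $J$ by $J\setminus G$.
\end{enumerate}
\item Fill the columns $J$ by $\textsc{Base}(P,J,B)$. Fail if this call fails.
\end{enumerate}

Gluing copies observed entries without change. So a successful call has observed error at most $(1+\epsilon)\eta$. Let $r_*=O(9^k\log(2n)/\epsilon^2)$ bound the rank returned by \textsc{Base}, and define $r_b$ as before. Then $r_k\le r_*$ and $r_b\le r_*+T\Gamma r_{b+1}$, so
\begin{equation}\label{eq:rank}
r_0\le2(T\Gamma)^kr_*.
\end{equation}
It remains to say when a call succeeds.

\begin{definition}\label{def:adm}
A triple $(P,Q,B)$ with $|B|=b\le k$ and $P\times B$ fully observed is \emph{admissible} if there are matrices $X,M,N,E$ such that
\begin{equation}\label{eq:adm}
A=A_{P,B}X+M+N+E\quad\text{on the observed entries of }P\times Q,
\end{equation}
where
\[
\rank(M)\le k-b,\qquad \norm{M}_\infty\le2^b\eta/\delta,\qquad \gamma_2(N)\le(3^b-1)\eta,\qquad \norm{E}_\infty\le\eta .
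\]
\end{definition}

The matrices $M,N,E$ are defined on all of $P\times Q$ and are used only in the analysis.

\begin{lemma}[Large Columns Are Good Pivots]\label{lem:pivot}
Let $(P,Q,B)$ be admissible with $b<k$, and let $J\subseteq Q$ have $\mu=\norm{M_{P,J}}_\infty>0$. If $j\in J$ and $\norm{M_j}_\infty\ge\mu/2$, then $(P\cap\Omega_j,J,(B,j))$ is admissible.
\end{lemma}
\begin{proof}
Restrict $X,M,N,E$ to the columns $J$. Choose $i\in P$ with $|M_{i,j}|=\norm{M_j}_\infty$. The entry $(i,j)$ is allowed to be hidden. Define $\phi\in\R^J$ by $\phi_l=M_{i,l}/M_{i,j}$, so that $\norm{\phi}_\infty\le2$, and put
\[
M'=M-M_j\phi^T .
\]
This is one step of Gaussian elimination, so $\rank(M')\le k-b-1$. By the choice of $i$ we have $|M_{i',j}\phi_l|\le|M_{i,l}|\le\mu$ for all $i'$ and $l$. Hence $\norm{M'}_\infty\le2\mu\le2^{b+1}\eta/\delta$.

Now restrict to the rows $P'=P\cap\Omega_j$. Column $j$ is observed on all of them, so \eqref{eq:adm} gives $M_j=A_j-A_{P',B}X_j-N_j-E_j$ there. Substituting into $M=M'+M_j\phi^T$, we find that on the observed entries of $P'\times J$,
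\[
A=\big[A_{P',B}(X-X_j\phi^T)+A_j\phi^T\big]+M'+N'+E,\qquad N'=N-(N_j+E_j)\phi^T .
\]
The bracket has the form $A_{P',(B,j)}X'$. By \eqref{eq:gamma} we have $\norm{N_j+E_j}_\infty\le3^b\eta$. Applying \eqref{eq:gamma} again to the rank-one term,
\[
\gamma_2(N')\le(3^b-1)\eta+2\cdot3^b\eta=(3^{b+1}-1)\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:succ}
If all randomized steps succeed, then \textsc{Approx} succeeds on every admissible triple.
\end{lemma}
\begin{proof}
We use downward induction on $b$. If $b=k$, then $M=0$ and Lemma~\ref{lem:base} applies directly.

Let $b<k$, and consider a round that starts with $\mu=\norm{M_{P,J}}_\infty>0$. By Lemma~\ref{lem:pivot} and induction, $G$ contains every $j\in J$ with $\norm{M_j}_\infty\ge\mu/2$. So the round at least halves $\mu$. After $T$ rounds, either $J$ is empty or $\mu\le2^{b-T}\eta/\delta\le\eta$. On the remaining columns, \eqref{eq:gamma} gives
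\[
\gamma_2(M+N)\le\sqrt{k}\,\eta+3^k\eta\le K\eta .
\]
So \textsc{Base} succeeds, by Lemma~\ref{lem:base} with $M+N$ in place of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $a=\norm{A\circ W}_\infty$, which we may assume is positive. Run \textsc{Approx} on all rows and columns, with $B$ empty, for each $\eta=a(1+\epsilon)^{-i}$ with $i=0,1,\dots$ and $\eta\ge\delta a/2$. Among the successful outputs and the zero matrix, return the one with the least error. The rank bound is \eqref{eq:rank}. Each run makes $(nT)^{O(k)}$ calls, and each level of gluing multiplies bit lengths by at most $\poly(n)$. This gives the running time.

Fix $L$ of rank at most $k$, and let $\eta_0=\max\{\err(L),\delta\norm{L}_\infty\}$. If $\eta_0\ge a$, the zero matrix suffices. Otherwise, note that $a\le\err(L)+\norm{L}_\infty\le2\eta_0/\delta$. So one of the values tried satisfies $\eta_0\le\eta\le(1+\epsilon)\eta_0$. For this $\eta$ the initial triple is admissible, with $M=L$, $N=0$ and $E=W\circ(A-L)$. By Lemma~\ref{lem:succ} the run succeeds, and its error is at most $(1+\epsilon)^2\eta_0$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof.
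\end{proof}

\subsection{Applications of the Main Theorems}

We now bound the density of the masks in Table~\ref{tab}. Let $\iota(W)$ be the order of the largest identity submatrix of $W$, allowing rows and columns to be reordered.

\begin{lemma}\label{lem:id}
$g(W)\le\max\{1,\iota(W)/2\}$.
\end{lemma}
\begin{proof}
Suppose $j$ has neighbors $l_1,\dots,l_d$ in $D(J)$. The witnesses of these $d$ edges form an identity submatrix on the columns $l_1,\dots,l_d$. So $D(J)$ has maximum degree at most $\iota(W)$.
\end{proof}

\begin{corollary}[Sparse, Polyhedral and Low-Communication Masks]\label{cor:comm}
\leavevmode
\begin{enumerate}
\item If each row hides at most $t$ columns, or at most $t$ blocks of identical columns of $W$, then $\iota(W)\le t+1$.
\item If $W_{i,j}$ is an OR of $F$ comparisons $\alpha_f(i)\ge\beta_f(j)$, then $\iota(W)\le F$.
\item If the observed entries are covered by $2^R$ fully observed rectangles, then $\iota(W)\le2^R$. If a public-coin protocol of cost $R$ never accepts a hidden entry and accepts each observed entry with probability at least $1/2$, then $\iota(W)\le2^{R+1}$.
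\end{enumerate}
In each case Lemma~\ref{lem:id} gives the bound on $g$ in Table~\ref{tab}.
\end{corollary}
\begin{proof}
Fix an identity submatrix of order $d$. Its columns are distinct and each of its rows hides $d-1$ of them, which gives (1). If two diagonal entries satisfied the same comparison, so would one of the two corresponding off-diagonal entries. This gives (2). A fully observed rectangle contains at most one diagonal entry, and for some choice of the coins the accepting rectangles of the protocol contain at least $d/2$ diagonal entries. This gives (3).
\end{proof}

Part (1) with $t=1$ includes the block-diagonal and subsampled Toeplitz masks of \cite{MMW21}. Part (2) applies when $(i,j)$ is hidden exactly if $x_i-y_j$ lies in an open polytope with $F$ facets. It includes the monotone ($F=1$), banded ($F=2$) and two-dimensional banded ($F=4$) masks of \cite{MMW21}.

The next proof uses the fact that an intersection of congruent balls in $\R^3$ has connected faces. This observation goes back to the proofs of V\'azsonyi's conjecture \cite{Gru56}.

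\begin{lemma}[Euclidean Near Field]\label{lem:ball}
Let $x_1,\dots,x_n,y_1,\dots,y_n\in\R^3$ and $r>0$. If $W_{i,j}=0$ exactly when $\norm{x_i-y_j}_2<r$, then $g(W)\le4$.
\end{lemma}
\begin{proof}
Decrease $r$ slightly so that $W$ is unchanged and no distance equals $r$. Let $B_l$ be the closed ball of radius $r$ about $y_l$. After a small generic perturbation of the $y_l$, which also preserves $W$, the centers are distinct, any two or three of the spheres $\partial B_l$ meet transversally, and no four share a point. Fix $J$ with $|J|=m$. A witness for the edge $\{a,b\}$ is a point outside $B_a\cup B_b$ and interior to all other balls of $J$.

Suppose first that the interiors of these $m$ balls have no common point. By Helly's theorem, some set of at most four of them has none. Every edge contains a member of this set, so there are at most $4m$ edges.

Now suppose that $Z=\bigcap_{l\in J}B_l$ has an interior point $o$. Then $\partial Z$ is a topological sphere, covered by the faces $F_b=Z\cap\partial B_b$. The face $F_b$ is the intersection of the caps $C_{b,l}=\partial B_b\cap B_l$ for $l\ne b$. Since the radii are equal, each cap is smaller than a hemisphere. So any intersection of these caps is spherically convex, and in particular connected. By general position, a nonempty face has nonempty connected interior, and two faces that touch share an arc. The touching graph of the $m_1$ nonempty faces is therefore planar, and has at most $3m_1$ edges.

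Let $x$ witness $\{a,b\}$. The segment from $o$ to $x$ stays inside all other balls. Choose the names so that it leaves $B_a$ no later than $B_b$. Its crossing point with $\partial B_b$ lies in the connected set $F'=\partial B_b\cap\bigcap_{l\ne a,b}B_l$, and is not interior to $B_a$. There are two cases.
\begin{itemize}
\item If $F_b\ne\emptyset$, then $F'$ also contains a point of $B_a$, and so contains a point of $\partial B_a$. This point lies in $F_a\cap F_b$. So $\{a,b\}$ is an edge of the touching graph.
\item If $F_b=\emptyset$, consider the cones over the caps $C_{b,l}$ with their apex $y_b$ removed. They are convex subsets of $\R^3$ with no common point. By Helly's theorem we can fix, for each such $b$, at most four of them with no common point. Since $F'\ne\emptyset$, one of these has index $a$.
\end{itemize}
In total $D(J)$ has at most $3m_1+4(m-m_1)\le4m$ edges.
\end{proof}

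\begin{lemma}[Intervals and Structured Graphs]\label{lem:graph}
\leavevmode
\begin{enumerate}
\item If the rows can be ordered so that each $\Omega_j$ is a union of at most $t\ge1$ intervals, then $g\le3t$.
\item If the bipartite graph $W$ has twin-width $d$, then $g\le(d+2)2^{d+1}$.
\item If the columns are the vertices of a connected $K_h$-minor-free graph with positive edge lengths, and each row observes a ball of any radius, then $g=O(h\sqrt{\log h})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number of edges of $D(J)$ is at most the number of distinct rows of $W$ restricted to $J$. In case (1), the restricted row changes at most $2t|J|$ times along the order. In case (2), a graph of twin-width $d$ has at most $(d+2)2^{d+1}|J|$ distinct neighborhoods in any nonempty vertex set $J$ \cite{BFLP24}.

For (3), assign each vertex to its nearest member of $J$, breaking ties by a fixed order. The resulting cells are connected. Suppose that a ball with center $x$ witnesses $\{a,b\}$, where $x$ lies in the cell of $a$. No vertex of a shortest path from $x$ to $b$ lies in the cell of a third column $c$, since $c$ would then be at least as close to $x$ as $b$ is. So the cells of $a$ and $b$ are adjacent, and $D(J)$ is a minor of the graph. Finally, $K_h$-minor-free graphs have average degree $O(h\sqrt{\log h})$ \cite{Kos84}.
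\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Exponent in the Local-to-Global Principle}

We use the following result of Alon, Balla, Gishboliner, Mond and Mousset.

\begin{theorem}[\cite{ABGMM20}]\label{thm:minrank}
Let $n^{-1}\le p\le1-n^{-0.99}$. With probability $1-o(1)$, every real matrix that has nonzero diagonal and vanishes on all distinct nonadjacent pairs of the random graph $G(n,p)$ has rank $\Omega(n\log(1/p)/\log n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=n^{-2/k}$ and draw $H$ from $G(n,\rho)$. As in \cite{Pee96,HMRW14}, let $A$ be the identity matrix, and let $W$ observe the diagonal and the edges of $H$.

The expected number of $(k+1)$-cliques in $H$ is $\binom{n}{k+1}\rho^{k(k+1)/2}\le1/24$. Suppose there are none. Then any $k+1$ columns include two nonadjacent vertices $a$ and $b$. Fill $(a,b)$ and $(b,a)$ with $1$, and all other hidden entries with $0$. Columns $a$ and $b$ become equal. So the instance is locally rank $k$.

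Let $h=\lceil3\ln n/\rho\rceil$. An identity submatrix of $W$ of order $2h$ contains an $h\times h$ hidden block. Its row and column sets are disjoint, because the diagonal is observed. Such a block exists with probability at most $n^{2h}e^{-\rho h^2}=o(1)$. Outside this event, Lemma~\ref{lem:id} gives $g\le h$.

Finally, apply Theorem~\ref{thm:minrank} to the complement of $H$, with $p=1-\rho$. With probability $1-o(1)$, every completion has rank $\Omega(n\rho/\log n)$. For large $n$, all three properties hold together with positive probability.
\end{proof}

\subsection{The Dichotomy}

The argument follows the pattern of the density characterization of nowhere dense graph classes \cite{NO11}. We need one result from extremal graph theory.

\begin{theorem}[\cite{JS12}]\label{thm:js}
Let $r$ be even, and let $K_h^{(r)}$ be obtained from $K_h$ by replacing its edges with internally disjoint paths of length $r$. A graph on $m$ vertices that has no subgraph isomorphic to $K_h^{(r)}$ has $O_{h,r}(m^{1+16/r})$ edges.
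\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Theorem~\ref{thm:exact} shows that (b) implies (c). Theorem~\ref{thm:lower} with $k=3$ shows that (c) implies (a). We show that (a) fails if (b) fails.

Suppose that, for some $t$ and some $c>0$, there are masks $W\in\C^t$ of arbitrarily large size $n$ with $g(W)\ge n^c$. Each has a column set $J$, of some size $m\le n$, such that $D(J)$ has at least $n^cm\ge m^{1+c}$ edges. This also forces $m\ge n^c$, so $m$ is unbounded. Fix an even $r>16/c$.

Let $Z$ be any $h\times h$ binary matrix. By Theorem~\ref{thm:js}, one of these graphs $D(J)$ contains $K_{2h}^{(r)}$. Call its branch vertices $a_1,\dots,a_h,b_1,\dots,b_h$. For each $(x,y)$ with $Z_{x,y}=1$, let
\[
a_x=v_0^{xy},\ v_1^{xy},\ \dots,\ v_r^{xy}=b_y
\]
be the path joining $a_x$ to $b_y$, and let $w_i^{xy}$ be a witness for the edge $\{v_{i-1}^{xy},v_i^{xy}\}$. Define
\[
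S_0=\{a_1,\dots,a_h\},\quad S_{2r}=\{b_1,\dots,b_h\},\quad
S_{2i}=\{v_i^{xy}\}\ \ (0<i<r),\quad S_{2i-1}=\{w_i^{xy}\}\ \ (1\le i\le r),
\]
where $(x,y)$ ranges over the ones of $Z$. Within $J$, a witness observes only the two ends of its edge, and the paths are internally disjoint. So a walk in $W$ through $S_0,\dots,S_{2r}$ follows exactly one of the chosen paths. The resulting $2r$-step mask of $W$ is $Z$.

Each step in $W$ is itself a $t$-step walk, through fixed layers taken forwards or backwards, in the member of $\C$ that defines $W$. Hence $Z\in\C^{2rt}$. The integer $r$ does not depend on $Z$, and $\C^{2rt}$ is closed under taking submatrices. So $\C^{2rt}$ contains every binary matrix.
\end{proof}

\section{Open Questions}

The main question left open is whether Theorem~\ref{thm:approx} holds in the Frobenius norm. Our pivot test uses one error level for all entries, and it does not cope with noise that is concentrated in unknown places. We also do not know whether the floor $\delta\norm{L}_\infty$ can be removed.

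Theorem~\ref{thm:lower} shows that an exponent linear in $k$ is necessary under the local hypothesis. An algorithm that makes fuller use of a global rank-$k$ completion might do better. It would be especially useful to achieve rank $\poly(k\log n)$ for Euclidean near fields.

Finally, Lemma~\ref{lem:ball} fails in $\R^4$. Place the columns on two unit circles in orthogonal planes, and take $r=\sqrt5$. For $a$ on the first circle and $b$ on the second, the point $-a-b$ witnesses $\{a,b\}$. We do not know whether polylogarithmic rank is achievable for near fields in every fixed dimension.

\end{document}
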